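# A Johnson–Lindenstrauss Theorem for Mixed-Curvature Product Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic random projections shrink the dimension of a single space of constant curvature. Applied to a product of hyperbolic, spherical and Euclidean spaces, they leave the number of factors untouched. We show that this number can also be reduced. Any $n$ points of aspect ratio $\Delta$ in any such product embed with distortion $1+\varepsilon$ into another such product of total dimension $(\log n)^{C(\varepsilon)}\log(2\Delta)$. The bound is independent of the number, dimensions and curvatures of the original factors. Both departures from the Euclidean bound are necessary: the exponent must grow at least like $1/\sqrt\varepsilon$, and some sets require dimension $\Omega(\log\Delta)$. The aspect ratio disappears for products of trees, and for all mixed-curvature products at constant distortion. The embedding is nonlinear and data-dependent. Its main ingredient is a Lipschitz truncation of maps into curved spaces whose total energy cost does not grow with $n$.

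## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma places any $n$ Euclidean points in dimension $O(\varepsilon^{-2}\log n)$ with distortion $1+\varepsilon$ (Johnson & Lindenstrauss, 1984). The same holds within one hyperbolic space (Benjamini & Makarychev, 2009). The radial-angular projection (RAP) of Liu et al. (2026) is a particularly simple map for that setting: it keeps each radius and sketches each direction.

Data with several kinds of structure is often represented in a *product* of spaces of different curvatures (Gu et al., 2019; Skopek et al., 2020). Liu et al. name this setting as future work. Here the dimension may come entirely from the number of factors, as in a product of many hyperbolic planes. The basic question is therefore: *can $n$ points in an arbitrary mixed-curvature product be represented almost isometrically in a product of polylogarithmic dimension?*

**Challenges.** **First**, curved factors cannot be added. A Gaussian projection mixes all coordinates, and this has no analogue for points in different hyperbolic planes. Nor can we flatten the factors, since trees do not embed in Hilbert space with bounded distortion (Bourgain, 1986). **Second**, factors cannot simply be sampled, because two points may differ in only one of them.

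**Our approach.** We split each coordinate map into layers according to its slope. A layer of small slope changes every distance only slightly, so it can be sampled at a low rate. A layer of large slope needs a high rate, but each point belongs to few such layers. The difficulty is to cut a map with a curved target into layers without accumulating error at the cuts.

**Contributions.**

- We prove a $(1+\varepsilon)$ dimension reduction theorem for mixed-curvature products and for products of trees (Theorem 6).
- We derive it from a sparsification theorem for a broad class of metric products (Theorem 5).
- We show that both the growing exponent and the factor $\log\Delta$ are unavoidable (Theorem 7).

## 2 Related Work

**Hyperbolic dimensionality reduction.** Benjamini & Makarychev (2009) apply a JL map to the horizontal coordinates of the half-space model, and Deng et al. (2026) sharpen their analysis. Liu et al. (2026) analyze RAP under bounded radius and separation. These maps act on one factor. For products, Carathéodory's theorem reduces the number of factors to $\binom n2$. We know of no earlier polylogarithmic bound at constant distortion, even for products of trees.

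**Dimension reduction outside Hilbert space.** Subsets of $\ell_1$ can require polynomial dimension (Brinkman & Charikar, 2005), although a single tree embeds in $\ell_1$ in logarithmic dimension (Lee et al., 2013). For $\ell_p$ with $2<p<\infty$, logarithmic dimension is impossible (Naor & Ren, 2026). The closest positive result in spirit is the nonlinear reduction to dimension $n^{o(1)}$ in $\ell_p$ for $1<p<\infty$ (OpenAI, 2026).

**Techniques.** Truncating a map outside a level set of a maximal gradient is classical (Acerbi & Fusco, 1984; Hajłasz, 1996). Our kernel estimate is an entropy-dissipation argument, following Benjamini et al. (2015) and work on the localization of electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026). Goranci et al. (2024) use reweighting to turn such average bounds into worst-case bounds. Our single-scale Hilbert maps follow Rao (1999), and the idea of controlling all their scales at once comes from Ding et al. (2013). The last step adapts feature hashing (Weinberger et al., 2009).

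## 3 Preliminaries

Products carry the metric $d^2=\sum_i d_i^2$. A *space form* is a Euclidean space, round sphere or hyperbolic space, with any curvature and its geodesic distance. A *mixed-curvature product* is a finite product of space forms. *Trees* are finite weighted trees, viewed as geodesic spaces.

Throughout, $X$ has $n\ge3$ points, $0<\varepsilon\le 1/2$, and $\Delta$ is the ratio of the largest to the smallest distance in $X$.

**Slopes and supports.** For a map $f$ from $X$ to a metric space and a pair $e=\{x,y\}$, put
$$d_f(x,y)=d(f(x),f(y)),\qquad |\nabla f|(e)=d_f(x,y)/d(x,y).$$
For Hilbert-valued $f$, orient each pair and put $\nabla f(e)=(f(x)-f(y))/d(x,y)$. If $X\subset\prod_iY_i$, the coordinate maps satisfy $\sum_i|\nabla f_i|^2=1$. We discard constant coordinates. When a target has a base point $o$, the *support* of $f$ is $\{x:f(x)\ne o\}$.

**Regular spaces.** For $\beta\ge1$, call $Y$ *$\beta$-regular* if it has the following two scale-invariant properties.

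- **(P)** For every $J>0$, each finite $S\subset Y$ has a random partition into cells of diameter at most $J$ that splits each $B(p,t)\cap S$, $p\in S$, with probability at most $\beta t/J$.
- **(E)** Every 1-Lipschitz map from a subset of a finite pseudometric space into $Y$ has a $\beta$-Lipschitz extension to the whole space.

**Lemma 1.** *Trees are $8$-regular. Euclidean spaces, closed hemispheres and hyperbolic spaces of dimension $k$ are $\beta(k)$-regular.*

## 4 Methodology

### 4.1 Problem Definition

Given $X$ in a product, we seek maps $F_\alpha$ into spaces of small total dimension with $\sum_\alpha|\nabla F_\alpha|^2=1\pm O(\varepsilon)$ on every pair. After rescaling the target and adjusting $\varepsilon$, this gives distortion $1+\varepsilon$.

### 4.2 Vanilla Method I: Factorwise Projection

In polar coordinates, RAP is $\Pi(r,\mathbf u)=(r,\mathbf{Pu}/|\mathbf{Pu}|)$, where $\mathbf P$ is Gaussian with $k$ rows. This formula makes sense in every space form.

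**Lemma 2 (Factors of bounded dimension).** *There is $k_0=k_0(\varepsilon)$ such that RAP with $k_0$ rows satisfies $\mathbb E\,d(\Pi x,\Pi y)^2=(1\pm\varepsilon)d(x,y)^2$ for all $x,y$ in every space form.*

Taking many independent copies and rescaling, we may assume that all factors have dimension $k_0$. Their number has not decreased.

### 4.3 Vanilla Method II: Sampling Factors

One could keep factor $i$ with probability $\pi_i$ and divide its squared metric by $\pi_i$. Concentration calls for $\pi_i$ of order at least $\max_e|\nabla f_i|^2(e)$. These numbers can sum to order $n$, as they do for the standard basis of $\mathbb R^n$.

### 4.4 Proposed Method: Sampling Layers of Slope

Let $X\subset\prod_iY_i$ with every $Y_i$ $\beta$-regular. Put $K=C_1\sqrt{\log 3n}$, where $C_1$ is sufficiently large in terms of $\beta$. For a function $g$ on $X$, write $g(e)=\max_{x\in e}g(x)$.

**Proposition 3 (Truncation).** *For every probability measure $\nu_0$ on pairs, there are a measure $\nu\ge\nu_0$ of mass $3$ and functions $g_i:X\to(0,\infty)$ with $\sum_ig_i(x)^2\le K^2$ for which the following holds. For each $i$ and $\lambda>0$, some $f_i^\lambda:X\to Y_i$ agrees with $f_i$ on $\{g_i\le\lambda\}$, has $|\nabla f_i^\lambda|\le CK^6\lambda$, and satisfies*
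$$\int_{\{g_i(e)>\lambda\}}|\nabla f_i^\lambda|^2\,d\nu\le C\int_{\{g_i(e)>\lambda\}}a_i\min(a_i,K^6\lambda)\,d\nu,\qquad a_i=|\nabla f_i|+g_i/K. \tag{1}$$
*The constant $C$ depends only on $\beta$.*

The right side of (1) stays bounded when summed over all $i$ and over widely spaced levels $\lambda$. A layer should be the difference of two truncations, and the next result supplies a substitute for that difference.

**Proposition 4 (Subtraction).** *Let $p,q:X\to Y$ with $Y$ $\beta$-regular. There is a random finite family of maps $F_\alpha:X\to Y$, with base points $o_\alpha$, whose supports are disjoint subsets of $\{p\ne q\}$. On every pair, $Z=\sum_\alpha|\nabla F_\alpha|^2$ satisfies*
$$Z\le A(|\nabla q|^2+|\nabla p|^2),\qquad \big|\mathbb EZ-|\nabla q|^2\big|\le\varepsilon|\nabla q|^2+A|\nabla p|^2,$$
*where $A=A(\varepsilon,\beta)$.*

Sampling the resulting layers makes every point sparse.

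**Theorem 5 (Sparse representation).** *There are finitely many maps $F_\alpha$ from $X$ to pointed, rescaled copies of the spaces $Y_i$ such that $\sum_\alpha|\nabla F_\alpha|^2=1\pm\varepsilon$ on every pair, and each point lies in at most $(\log n)^{C(\varepsilon,\beta)}$ supports.*

Appendices A–E prove Lemmas 1 and 2, Propositions 3 and 4, and Theorem 5.

## 5 Guarantees and Limits

### 5.1 Main Results

**Theorem 6 (Mixed-curvature JL).**

1. *Every $n$-point subset of a mixed-curvature product embeds with distortion $1+\varepsilon$ into a mixed-curvature product of total dimension at most $(\log n)^{C(\varepsilon)}\log(2\Delta)$.*
2. *Every $n$-point subset of a product of trees embeds with distortion $1+\varepsilon$ into a product of at most $(\log n)^{C(\varepsilon)}$ trees.*
3. *For an absolute constant $C$, every $n$-point subset of a mixed-curvature product embeds with distortion $C$ into a product of at most $(\log n)^C$ hyperbolic planes.*

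**Theorem 7 (Lower bounds).** *There is an absolute $c>0$ such that the following hold for embeddings into products of space forms and trees.*

1. *For $\varepsilon<c$ and $n\ge n_0(\varepsilon)$, some set of at most $n$ points, with $\log\Delta=O_\varepsilon(\log\log n)$, needs $(\log n)^{c/\sqrt\varepsilon}$ factors for distortion $1+\varepsilon$. The set can be taken in a product of hyperbolic planes or in a product of trees.*
2. *For every $N$, some set of at most $4N$ points in a product of circles, with $\Delta\le2^{N+2}$, needs $c(2-D^2)N$ factors for distortion $D<\sqrt2$.*

The proofs are in Appendices F and G.

### 5.2 Analysis and Discussion

**No fixed power of $\log n$ works at every accuracy.** For products of trees, and for mixed-curvature sets of polynomial aspect ratio, the optimal size of the target is polylogarithmic at each fixed $\varepsilon$. Its exponent tends to infinity as $\varepsilon\to0$. In a single hyperbolic space the exponent is always one.

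**The guarantee is existential.** The map depends on $X$, and the target curvatures may differ from the original ones. We claim no running-time bound. Our $C(\varepsilon)$ is far larger than the lower bound $c/\sqrt\varepsilon$.

## 6 Conclusion

Almost isometric dimension reduction extends from one curved space to arbitrary mixed-curvature products. It costs an accuracy-dependent exponent and a factor $\log\Delta$, and neither can be removed. The optimal exponent remains open, as does the existence of an oblivious map with similar guarantees.

# Appendix

## A Geometry of the Factors

**Proof of Lemma 1.** Property (E) holds for trees because they are injective metric spaces. It holds for Euclidean spaces by coordinatewise extension, and for Euclidean balls by projection. Lang, Pavlović & Schroeder (2000) prove it for every homogeneous Hadamard manifold, which includes $\mathbb H^k$. A closed hemisphere is bi-Lipschitz to a ball.

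For (P), randomly shifted grids handle Euclidean spaces and hemispheres. In a rooted tree, cut the depth into randomly shifted intervals $[a,a+J/4)$. Group the points of each interval by their ancestor at depth $\max(0,a-J/4)$. A ball of radius $t\le J/8$ is split only if it meets two intervals, which has probability at most $8t/J$.

Write the metric of $\mathbb H^k$ as $dh^2+e^{-2h}|d\xi|^2$, and cut $h$ into randomly shifted intervals of length $J/4$. In the slab with top $h=a$, cut $\xi$ by a random grid of cubes of diameter $Je^a/2$. Cells have diameter at most $J$. A ball of radius $t$ leaves its slab with probability at most $8t/J$. Otherwise its $\xi$-projection has radius at most $te^a$ and is split with probability $O(k^{3/2}t/J)$. ∎

**Proof of Lemma 2.** We may assume the source has dimension at least two. Choose a plane containing both directions. Let $s_1\ge s_2$ be the singular values of $\mathbf P$ on it, and put $\kappa=s_1/s_2$. The induced map of unit circles has speed $s_1s_2/|\mathbf{Pu}|^2\in[\kappa^{-1},\kappa]$. Radii are preserved, so RAP is $\kappa$-bi-Lipschitz between the corresponding totally geodesic surfaces.

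As $k\to\infty$, $\kappa\to1$ in probability. Also $\kappa\le(s_1^2+s_2^2)/(s_1s_2)$. For standard Gaussian entries, the numerator has law $\chi^2_{2k}$ and the denominator has law $\chi_k\chi_{k-1}$ with independent factors. Thus $\mathbb E\kappa^4$ is bounded for large $k$, and $\mathbb E\kappa^{\pm2}\to1$. ∎

**Single-scale maps.** Let $S$ be a finite subset of a $\beta$-regular space. For each $J>0$ there is a Hilbert-valued map $\phi_J$ on $S$ with
$$|\phi_J|=J,\qquad \operatorname{Lip}\phi_J\le C_0:=32\beta,\qquad \phi_J(p)\perp\phi_J(q)\ \text{ if }d(p,q)>J/4. \tag{2}$$
To construct it, apply (P) at scale $J/4$ and send $p$ to
$$\min\{J,\,8\beta\,d(p,S\setminus\operatorname{cell}(p))\}\,\mathbf e_{\operatorname{cell}(p)}\in L_2(\Omega;\ell_2).$$
This map is $16\beta$-Lipschitz, and its norm lies in $[J/2,J]$. Normalize it to have norm $J$.

## B Smoothing Kernels

**Lemma 8.** *Given $\nu_0$, there are $\nu\ge\nu_0$ of mass $3$, functions $g_i>0$ with $\sum_ig_i^2\le K^2$, and Markov kernels $G_r$ on $X$, $r>0$, such that:*

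- **(K1)** *$\|G_r(x,\cdot)-G_r(y,\cdot)\|_1\le Kd(x,y)/r$.*
- **(K2)** *$\sum_zG_r(x,z)d_{f_i}(x,z)\le rg_i(x)$ and $\sum_zG_r(x,z)d(x,z)\le Kr$.*
- **(K3)** *If $H$ is Hilbert-valued and each $p(x)$ is a nonnegative multiple of $(H-G_rH)(x)$, then $\int\langle\nabla p,\nabla G_rH\rangle\,d\nu\ge0$.*

**Proof.** Let $\nu$ be the sum of $\nu_0$, the uniform probability on pairs, and a probability $\mu$ chosen below. Put $m_x=\sum_{e\ni x}\nu(e)$, so that $m_x\ge2/n$ and $\sum_xm_x=6$. Define the Laplacian $\mathcal L$ by
$$\sum_xm_x\langle p(x),\mathcal Lu(x)\rangle=\int\langle\nabla p,\nabla u\rangle\,d\nu .$$
Put $P_t=e^{-t\mathcal L}$ and
$$G_r=(I+r^2\mathcal L)^{-1}=\int_0^\infty e^{-s}P_{sr^2}\,ds.$$
The identity $r^2\mathcal LG_rH=H-G_rH$ gives (K3).

The density $k_t^x(z)=P_t(x,z)/m_z$ is symmetric in $x,z$. The derivative of $\sum_zm_zk_t^x(z)\log k_t^x(z)$ is $-D_t(x)$, where $D_t(x)=\int\nabla k_t^x\,\nabla\log k_t^x\,d\nu$. Hence
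$$\int_0^\infty D_t(x)\,dt=\log(6/m_x)\le\log3n. \tag{3}$$

For any map $f$ on $X$, define
$$E_t^f(x)=\sum_{e=\{y,z\}}\nu(e)|\nabla f|^2(e)\big(k_t^x(y)+k_t^x(z)\big),\qquad g_f(x)^2=\int_0^\infty D_t(x)E_t^f(x)\,dt.$$
Cauchy–Schwarz and $(a-b)^2/(a+b)\le(a-b)\log(a/b)$ give
$$\frac d{dt}\sum_zP_t(x,z)d_f(x,z)\le\int|\nabla f||\nabla k_t^x|\,d\nu\le\sqrt{D_t(x)E_t^f(x)}.$$
Thus $\sum_zP_t(x,z)d_f(x,z)\le\sqrt t\,g_f(x)$, and so $\sum_zG_r(x,z)d_f(x,z)\le rg_f(x)$.

Take $g_i=g_{f_i}$, which is positive because $f_i$ is nonconstant and $G_r$ has positive entries. Since $\sum_iE_t^{f_i}=E_t^{\rm id}=1$, equation (3) gives $\sum_ig_i^2=g_{\rm id}^2\le\log3n$. This proves (K2).

Finally, for $e=\{x,y\}$ let
$$\Gamma(e)=d(x,y)^{-2}\int_0^\infty\|P_t(x,\cdot)-P_t(y,\cdot)\|_1^2\,dt.$$
Pinsker's inequality, applied in both directions, gives
$$\Gamma(e)\le\int_0^\infty\sum_zm_z\nabla k_t^z(e)\,\nabla\log k_t^z(e)\,dt.$$
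By (3), $\int\Gamma\,d\nu\le6\log3n$.

The weights $\nu(e)$ are bounded below uniformly in $\mu$, so $P_t$ converges at a uniform exponential rate and $\Gamma$ is continuous in $\mu$. Kakutani's fixed-point theorem gives a $\mu$ supported on the maximizers of its own $\Gamma$. For this choice, $\max\Gamma=\int\Gamma\,d\mu\le6\log3n$. Jensen's inequality now gives
$$\|G_r(x,\cdot)-G_r(y,\cdot)\|_1^2\le r^{-2}d(x,y)^2\,\Gamma(e),$$
which is (K1). ∎

## C Proof of Proposition 3

Use Lemma 8, fix $i$ and $\lambda$, and omit the index $i$. Let $B=\{e:g(e)>\lambda\}$ and
$$\mathcal R=\int_Ba\min(a,K^6\lambda)\,d\nu.$$
The scale $J$ ranges over $2^{\mathbb Z}$. Constants $C$ depend on $\beta$ but not on $K$.

### C.1 A Local Scale That Dominates Steep Jumps

Using (2), define
$$H_J=\phi_J\circ f,\qquad \widehat H_J=G_{J/(K\lambda)}H_J,\qquad b_J=H_J-\widehat H_J.$$
Then $|b_J|\le2J$. By (K1), $|\nabla\widehat H_J|\le K^2\lambda$. By (K2), $|b_J|\le C_0Jg/(K\lambda)$. Also $|b_J|/J\to0$ as $J\to0$ or $J\to\infty$, so the sums below are finite.

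At each point, let $\sigma\ge0$ be the solution of
$$\sigma=\sum_J\omega_J,\qquad \omega_J=t_J^2/J,\qquad t_J=(|b_J|-J/4-\sigma)_+ .$$
It exists and is unique because the right side is continuous and nonincreasing in $\sigma$. It vanishes on $\{g\le\lambda\}$. If $t_J>0$, then $J>\sigma/2$ and $t_J/J\le\sqrt{\sigma/J}$. Hence $\sum_Jt_J/J\le5$.

We claim that
$$d_f(x,y)>K^3\lambda\,d(x,y)\quad\Longrightarrow\quad d_f(x,y)\le128\max(\sigma(x),\sigma(y)). \tag{4}$$
Choose $J\le d_f(x,y)<2J$. Across this pair, $H_J$ changes by $\sqrt2J$ and $\widehat H_J$ by at most $2J/K$. So $|b_J|\ge J/2$ at one endpoint. If $\sigma<J/64$ there, then $t_J>J/8$ and $\sigma\ge\omega_J>J/64$, a contradiction. This proves (4).

### C.2 The Energy of the Local Scale

Put $p_J=\omega_Jb_J/|b_J|$, with value zero when $b_J=0$. Let $Q=\sum_J|\nabla p_J|$. Then $|\nabla\sigma|\le Q$, and $Q=0$ outside $B$. We show that
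$$\sum_J\langle\nabla p_J,\nabla b_J\rangle\ge Q^2/10. \tag{5}$$

Fix a pair and use primes for its second endpoint. Put $\tau_J=(t_J+t_J')/J$, so $\sum_J\tau_J\le10$. Scales with $\tau_J=0$ contribute nothing. For any other scale, omit $J$ and let $\vartheta$ be the angle between $b$ and $b'$, taken as zero if either vanishes. Then
$$\langle p-p',b-b'\rangle=(\omega-\omega')(|b|-|b'|)+(\omega|b'|+\omega'|b|)(1-\cos\vartheta),$$
$$|p-p'|^2=(\omega-\omega')^2+2\omega\omega'(1-\cos\vartheta).$$
We have $\omega\le\tau|b|$, $\omega'\le\tau|b'|$ and $\omega-\omega'=\tau(t-t')$. Since the positive part is monotone and 1-Lipschitz,
$$(\omega-\omega')\big((|b|-\sigma)-(|b'|-\sigma')\big)\ge(\omega-\omega')^2/\tau.$$
Together these give
$$\langle p-p',b-b'\rangle\ge|p-p'|^2/\tau+(\omega-\omega')(\sigma-\sigma').$$
The last terms sum over $J$ to $(\sigma-\sigma')^2\ge0$. Cauchy–Schwarz now yields (5).

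Let $I=\sum_J\langle\nabla p_J,\nabla\widehat H_J\rangle$. By (K3), (5) and the slope bound on $\widehat H_J$,
$$\int I\,d\nu\ge0,\qquad I\le C_0Q|\nabla f|-Q^2/10,\qquad |I|\le K^2\lambda Q.$$
Put $Q_*=Q\,\mathbf 1\{Q>20C_0|\nabla f|\}$. Where $Q_*>0$, we have $I\le-Q_*^2/20$. Elsewhere, $I\le C\mathbf 1_B|\nabla f|\min(|\nabla f|,K^2\lambda)$. Therefore
$$Q\le C(|\nabla f|+K^2\lambda),\qquad Q\le C|\nabla f|+Q_*,\qquad \int Q_*^2\,d\nu\le C\mathcal R. \tag{6}$$

### C.3 Smoothing at the Local Scale

Let $\chi(t)=(3/2-|t-2|)_+$, and define
$$U_J=\chi(\sigma/J)H_J,\qquad \widehat U_J=G_{J/(K^5\lambda)}U_J,\qquad \theta=\max_J|\nabla\widehat U_J|.$$
At most three $U_J$ are nonzero at any point, and $|\nabla U_J|\le(C|\nabla f|+Q)\mathbf 1_B$. By (K1), $\theta\le2K^6\lambda$. Applying (K3) with $p=U_J-\widehat U_J$ gives
$$\int\theta^2\,d\nu\le\sum_J\int|\nabla\widehat U_J||\nabla U_J|\,d\nu\le C\int_B\theta(|\nabla f|+Q_*)\,d\nu.$$
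Now $C\theta Q_*\le\theta^2/4+C^2Q_*^2$. Also, either $C\theta|\nabla f|\le\theta^2/4$, or $\theta\le\min(4C|\nabla f|,2K^6\lambda)$. Absorbing the $\theta^2$ terms and using (6), we obtain
$$\int\theta^2\,d\nu\le C\mathcal R. \tag{7}$$

Call $x$ *tame* if $g(x)\le K^4\lambda$. At a tame point, (K2) and (6) give
$$|U_J-\widehat U_J|\le \frac{CJ}{K^5\lambda}(K^4\lambda+K^3\lambda)\le J/8.$$

Suppose $x,y$ are tame and $S=\max(\sigma(x),\sigma(y))>0$. Suppose also that $d_f(x,y)\ge S/2$ or $\min(\sigma(x),\sigma(y))\le S/2$. Choose $J\le S<2J$. Then $|U_J(x)-U_J(y)|\ge J/2$, by orthogonality in the first case and by comparing norms in the second. Hence
$$|\widehat U_J(x)-\widehat U_J(y)|\ge S/8. \tag{8}$$

### C.4 Extension

Set $w=\theta+\min(|\nabla f|,K^3\lambda)$ on pairs of tame points, and $w=\theta+K^3\lambda$ on all other pairs. In both cases $w\le\theta+\min(a,K^3\lambda)$. Thus $w\le3K^6\lambda$, and (7) gives $\int_Bw^2\,d\nu\le C\mathcal R$.

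Give each pair $e$ the length $w(e)d(e)$. By (E), it suffices to show that $f$ is $C$-Lipschitz on $\{g\le\lambda\}$ for the resulting shortest-path pseudometric.

Take a path between two points of this set, and list its tame vertices as $x_0,\dots,x_N$. Write $\sigma_j=\sigma(x_j)$, and let $\ell(j,j')$ be the length of the subpath from $x_j$ to $x_{j'}$. Between consecutive tame vertices there is either one edge, or every edge has a non-tame endpoint. So $\ell(j-1,j)$ is at least $\min(d_f,K^3\lambda d)$ evaluated at $(x_{j-1},x_j)$. By (4),
$$d_f(x_{j-1},x_j)\le\ell(j-1,j)+128\max(\sigma_{j-1},\sigma_j). \tag{9}$$

For $j<N$, let $j'>j$ be the first index with $d_f(x_j,x_{j'})\ge\sigma_j$ or $\sigma_{j'}\notin(\sigma_j/2,2\sigma_j)$. It exists because $\sigma_N=0$. Put $S=\max(\sigma_j,\sigma_{j'})$. Minimality gives $d_f(x_j,x_{j'-1})\le S$ and $\sigma_{j'-1}\le2S$. By (9),
$$d_f(x_j,x_{j'})\le\ell(j,j')+257S.$$
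If $S>0$, then (8) applies, and $w\ge\theta$ gives $\ell(j,j')\ge S/8$. Thus $d_f(x_j,x_{j'})\le C\ell(j,j')$ in all cases. Iterating from $j=0$ and summing completes the proof. ∎

## D Proof of Proposition 4

Choose $\delta$ small in terms of $\varepsilon$ and $\beta$. Put $N=\lceil\delta^{-2}\rceil$, $\gamma=\delta^22^{-N}$ and $\rho_x=d(p(x),q(x))$. Let $r_l=2^{lN+u}$ for $l\in\mathbb Z$, with $u$ uniform in $\{0,\dots,N-1\}$. For each $l$, partition $p(X)$ by (P) at scale $\delta r_l$.

An index $\alpha$ consists of a level $l$ and one of its cells. Choose $o_\alpha$ in that cell, and let
$$U_\alpha=\{x:r_l\le\rho_x<r_{l+1},\ p(x)\text{ lies in the cell}\}.$$
These sets partition $\{p\ne q\}$, and we keep the nonempty ones. The *core* of $U_\alpha$ consists of its points for which $2r_l\le\rho_x\le r_{l+1}/2$ and $B(p(x),\delta^2r_l)\cap p(X)$ is not split.

Set $F_\alpha=q$ on the core and $F_\alpha=o_\alpha$ outside $U_\alpha$. If $x$ is in the core and $y\notin U_\alpha$, then $d(q(x),o_\alpha)\le2\rho_x$. Moreover, either $|\rho_x-\rho_y|\ge\rho_x/2$ or $d_p(x,y)\ge\gamma\rho_x$. So this partial map is 1-Lipschitz for $4d_q+4d_p/\gamma$, and we extend it by (E). At most two maps vary on any pair, so
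$$Z\le64\beta^2\big(|\nabla q|^2+\gamma^{-2}|\nabla p|^2\big). \tag{10}$$

For the expectation, fix a pair with $\rho_x\ge\rho_y$. If $d_p\ge\gamma\rho_x$, then $d_q\le3d_p/\gamma$ and (10) suffices. Otherwise there are two cases.

- Suppose $\rho_y\ge\delta\rho_x$. With probability $1-O(\beta\delta)$, no $r_l$ lies in $(\rho_y/2,2\rho_x)$, and $B(p(x),2\delta^2r_l)\cap p(X)$ is not split at the level $l$ of $x$. Both points then lie in one core, so $Z=|\nabla q|^2$.
- Suppose $\rho_y<\delta\rho_x$, so that $d_q=(1\pm2\delta)\rho_x$. With probability $1-O(\beta\delta)$, $x$ lies in a core, and $y$ lies in a core or has $\rho_y=0$. Their images are then at distances $(1\pm\delta)\rho_x$ and at most $2\delta\rho_x$ from $(o_\alpha)_\alpha$. Hence $Z=(1\pm O(\delta))|\nabla q|^2$.

Use (10) on the exceptional events. The total error is at most $O(\beta^3\delta)|\nabla q|^2+A|\nabla p|^2$. ∎

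## E Proof of Theorem 5

**Choosing the layers.** Fix $\nu_0$ and apply Proposition 3. Since $a_i\ge g_i/K$, every pair satisfies
$$\sum_{\lambda\in K^{7\mathbb Z},\ \lambda<g_i(e)}a_i\min(a_i,K^6\lambda)\le3a_i^2,\qquad \sum_ia_i^2\le6.$$
Sum (1) over $i$ and these levels. For any integer $W\ge1$, some progression $\lambda_j=K^{7(j_0+jW)}$ then satisfies
$$\int T\,d\nu_0\le C/W,\qquad T(e)=\sum_i\ \sum_{j:\lambda_j<g_i(e)}|\nabla f_i^{\lambda_j}|^2(e).$$
Choose $W=W(\varepsilon,\beta)$ so that $\int2AT\,d\nu_0\le\varepsilon$.

Layer $(i,j)$ is the family given by Proposition 4 for $p=f_i^{\lambda_j}$ and $q=f_i^{\lambda_{j+1}}$. Its supports lie in $\{g_i>\lambda_j\}$. Write $Z_{ij}$ for its total squared slope.

Fix $e$ and $i$, and choose $j$ with $\lambda_j<g_i(e)\le\lambda_{j+1}$. Higher layers vanish on $e$. In layer $j$, we have $q=f_i$ at both endpoints. Lower layers are controlled by the first bound of Proposition 4. Summing over $i$ gives
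$$\Big|\sum_{i,j}\mathbb EZ_{ij}(e)-1\Big|\le\varepsilon+2AT(e). \tag{11}$$

**From an average to every pair.** Each $\nu_0$ gives a system of layers and a vector $2AT$. Some finite convex combination of these vectors, with weights $c_\tau$, has all coordinates below $2\varepsilon$. Otherwise a separating hyperplane would give a probability $\nu_0$ with $\int2AT\,d\nu_0\ge2\varepsilon$ for every system, a contradiction.

**Sampling.** Only layers with $\lambda_j<K$ are nontrivial. Put $\pi_j=\lambda_j^2/K^2$. Take $N$ independent copies of each layer of each system $\tau$. Keep each copy independently with probability $c_\tau\pi_j$, and multiply its metrics by $(N\pi_j)^{-1/2}$. Almost surely, finitely many copies are kept.

By (11), the expected total squared slope is $1\pm3\varepsilon$ on every pair. One copy contributes at most
$$\frac{CAK^{12}\lambda_{j+1}^2}{N\pi_j}=\frac{CAK^{14+14W}}N.$$
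The number of supports containing $x$ is at most the number of kept copies with $\lambda_j<g_i(x)$. This is a sum of independent Bernoulli variables with mean at most $2N\max_\tau\sum_ig_i(x)^2/K^2\le2N$.

Take $N=\lceil C'AK^{14+14W}\varepsilon^{-2}\log n\rceil$ with $C'$ large. Chernoff bounds and a union bound give an outcome with total squared slope $1\pm4\varepsilon$ on all pairs and at most $4N$ supports at each point. Starting from $\varepsilon/4$ proves the theorem. ∎

## F Proof of Theorem 6

**Lemma 9 (Merging).** *Let $F_\alpha$ be maps into one $\beta$-regular space $Y$ with a common base point $o$, and suppose each point lies in at most $s$ supports. Then $O(\beta^4s^2\varepsilon^{-3}\log n)$ maps into a rescaled copy of $Y$ reproduce $\Sigma=\sum_\alpha|\nabla F_\alpha|^2$ within a factor $1\pm\varepsilon$.*

**Proof.** Hash the indices independently into $b=\lceil8\beta^2s^2/\varepsilon\rceil$ buckets. For each bucket, send $x$ to $o$ if it lies in none of the bucket's supports, and to $F_\alpha(x)$ if it lies only in that of $\alpha$. This partial map is $\sqrt2$-Lipschitz for $(\sum_{\alpha\in\text{bucket}}d_{F_\alpha}^2)^{1/2}$. Extend it by (E).

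The total squared slope of the buckets is at most $2\beta^2\Sigma$. It equals $\Sigma$ unless two of the at most $2s$ indices active on the pair collide, which has probability at most $2s^2/b$. Its mean is therefore $(1\pm\varepsilon/2)\Sigma$. Average $O(\beta^2\varepsilon^{-2}\log n)$ independent repetitions and apply Chernoff bounds. ∎

**Part 2.** Apply Theorem 5. Glue the resulting trees at their base points into one tree, and apply Lemma 9.

**Part 1.** By Lemma 2, assume that all factors have dimension $k_0(\varepsilon)$. Regard each sphere as the equator of a hemisphere and apply Theorem 5. We obtain maps into space forms of dimension at most $k_0+1$, with at most $s=(\log n)^{C(\varepsilon)}$ supports per point. We may take each base point in the image of its map, since otherwise the support is all of $X$.

It remains to limit the number of curvatures. Normalize the smallest distance in $X$ to one. At most $2s$ maps vary on a pair, so an additive error $O(\varepsilon/s)$ per factor is harmless. Let $\rho$ be a factor's curvature radius, and put $\rho_0=\varepsilon/(s\log n)$.

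- If $\rho>\Delta/\varepsilon$, replace the factor by its tangent space at the base point. The image has diameter at most $2\Delta$, so this costs distortion $1+O(\varepsilon)$.
- If the factor is a sphere with $\rho<\rho_0$, delete it.
- If it is hyperbolic with $\rho<\rho_0$, replace it by a hyperbolic plane of curvature radius $\rho_0$, as follows.

We adapt an argument of Benjamini & Makarychev (2009). In half-space coordinates $(z,\xi)$, the distance is
$$\rho\big(2\log\max(|\xi-\xi'|,z,z')-\log z-\log z'+O(1)\big).$$
Put $\gamma=\rho/\rho_0<1$. Every $n$-point metric embeds in a line with distortion $O(n)$ (Matoušek, 1990). Apply this to the metric $|\xi-\xi'|^\gamma$, and replace $z$ by $z^\gamma$. The additive error is $O(\rho_0\log n)$.

Round the remaining radii to powers of $1+\varepsilon$. None of these operations enlarges a support. There are now at most $(\log n)^{C(\varepsilon)}\log(2\Delta)$ isometry types of factors. Within each type, move the base points to a common point by isometries and apply Lemma 9, again placing spheres in hemispheres. All final factors have dimension at most $k_0+2$.

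**Part 3.** By Lemma 2, at constant distortion all factors have an absolute dimension $k_0$. We embed each in a product of trees with bounded distortion. A finite subset of Hilbert space lies in a product of segments. This handles Euclidean factors, and also spheres through their chordal metric.

Buyalo & Schroeder (2005) prove that $\mathbb H^{k_0}$ embeds quasi-isometrically in a product of $k_0$ simplicial trees. Restrict their map to a maximal 1-separated subset of the given finite set, and extend it by (E). The result is Lipschitz, and image distances are at least $cd-C$. Append the map
$$p\mapsto(1-d(p,\cdot))_+\in L_2(\mathbb H^{k_0}),$$
which is Lipschitz and has image distances at least $c\min(1,d)$. The combined map is bi-Lipschitz.

Now apply Part 2. Finally, every finite tree metric embeds with distortion arbitrarily close to one in a hyperbolic plane of sufficiently negative curvature (Sarkar, 2011). ∎

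## G Proof of Theorem 7

Constants in this appendix are absolute.

### G.1 One Factor Follows Only One Tripod

Let $T$ be the tripod with center $0$, leaves $1,2,3$ and unit legs. Let $\mathcal P\subset T\times T$ consist of the points $(i,j)$, $0\le i,j\le3$, and the nine centers $z_{ij}$ of the squares $[0,i]\times[0,j]$. The following midpoint relations hold for any scaling of the two factors. Here $i\ne i'$ and $j\ne j'$ are leaves, and $0\le h\le3$.

- $(0,h)$ is the midpoint of $(i,h),(i',h)$, and $(h,0)$ is that of $(h,j),(h,j')$.
- $(0,0)$ is the midpoint of $(i,j),(i',j')$.
- $z_{ij}$ is the midpoint of $(0,0),(i,j)$ and of $(i,0),(0,j)$.

For a map $F$ on $\mathcal P$ and a listed triple, let $A,B$ be the image lengths of the two halves and $L$ that of the whole. The *defect* $\eta$ of $F$ is the sum of $|A-B|+(A+B-L)$ over these triples.

**Lemma 10.** *Let $F$ map $\mathcal P$ into a space form or a tree, and put $D=d_F((1,1),(2,2))$. Then*
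$$\big(d_F((1,1),(2,1)),\ d_F((1,1),(1,2))\big)$$
*is within $C\eta$ of $(D,0)$ or $(0,D)$.*

**Proof.** First let the target be a tree and $\eta=0$. Put $o=F(0,0)$. For leaves $i,j$, the points $F(i,0)$, $F(0,j)$ and $F(i,j)$ have distances $u$, $u'$ and $v$ from $o$ that do not depend on $i,j$.

For fixed $i$, the three points $F(i,j)$ form a possibly degenerate tripod around $F(i,0)$ with equal legs $h_i$. At least one leg leads away from $o$, so $v=u+h_i$. Hence $F(i,0)$ lies on the segment $[o,F(i,j)]$ for every $j$. By symmetry, so does $F(0,j)$.

If $u,u'>0$, all the points $F(i,0)$ would then lie in one direction from $o$, contradicting the first midpoint relation. Say $u'=0$. The relations for $z_{ij}$ give $v=u$. So $F(i,j)=F(i,0)$, and the conclusion holds exactly.

Tree pseudometrics on $\mathcal P$ form a finite union of polyhedral cones, and zero defect is a system of linear equations. By Hoffman's (1952) bound, the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Thus a tree pseudometric of defect $\eta$ is within $C\eta$ of one of defect zero. This proves the lemma for trees.

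For a space form, let $s$ be the diameter of the image. Let $\rho$ be the curvature radius in the hyperbolic case, and $\rho=\infty$ otherwise. Any 25 points of a hyperbolic space are within additive error $C\rho$ of a tree metric (Gromov, 1987). Hence $d_F$ is within $C\min(s,\rho)$ of a tree pseudometric, and it suffices to show $\min(s,\rho)\le C\eta$.

Assume $s\ge C\eta$ with $C$ large. Then there are three points, each two having $(0,0)$ as a listed midpoint, whose images are at distance at least $s/4$ from $o$. Two of the geodesics to them make an angle at most $2\pi/3$. By the law of cosines, cutting this corner at distance $t=\min(s/4,\rho)$ saves at least $t/10$. Thus $\eta\ge t/10$. ∎

### G.2 The Exponent Must Grow

**Construction.** Fix integers $r,\ell$ and work in $T^m$ with $m=r^\ell$. The root edge joins $(1,\dots,1)$ to $(2,\dots,2)$. An edge $(x,y)$ of generation $j<\ell$ has endpoints in $\{1,2\}^m$ that differ in $r^{\ell-j}$ coordinates. Divide these coordinates into $r$ equal blocks. Choosing the values of $x$ or of $y$ on each block gives a cube $\{\pm1\}^r$, with $x=\mathbf 1$ and $y=-\mathbf 1$. Its edges are the children of $(x,y)$.

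For each cube vertex $\xi\ne\pm\mathbf 1$, add a copy of $\mathcal P$. Its first tripod runs diagonally through the blocks where $\xi$ is $-1$, and its second through the other blocks. In each coordinate, relabel the leaves so that $1,2$ correspond to $x,y$. The points $(1,1),(2,2),(2,1),(1,2)$ become $x,y,\xi,-\xi$.

For large $r$, the resulting set has at most $2^{3r\ell}$ points and aspect ratio at most $4r^{\ell/2}$.

**One generation.** Consider an embedding into $k$ factors, with pulled-back distances $d_a$ satisfying $d^2\le\sum_ad_a^2\le(1+\varepsilon)^2d^2$. Fix an edge $(x,y)$ of generation below $\ell$, and normalize $d(x,y)=1$. Put $D_a=d_a(x,y)$ and $v_a(\xi)=2d_a(x,\xi)-D_a$.

Every triple satisfies
$$2A^2+2B^2-L^2\ge(A-B)^2+(A+B-L)^2.$$
So, on each copy of $\mathcal P$ attached to this edge, the squared defects of the factors sum to $O(\varepsilon)$. By Lemma 10, for uniform $\xi$ there are numbers $\eta_a$ with
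$$\big\||v_a|-D_a\big\|_2\le\eta_a,\qquad|\mathbb Ev_a|\le\eta_a,\qquad\sum_a\eta_a^2\le C\varepsilon.$$
In particular, $\sum_a\big|\|v_a\|_2^2-D_a^2\big|\le C\sqrt\varepsilon$ and $\sum_a\operatorname{Var}v_a\ge1-C\sqrt\varepsilon$.

Write $\xi^b$ for $\xi$ with sign $b$ reversed. Fourier expansion gives
$$\sum_a\sum_S|S|\,\widehat v_a(S)^2\le\sum_a\sum_b\mathbb E\,d_a(\xi,\xi^b)^2\le(1+\varepsilon)^2.$$
Thus the total Fourier weight of the $v_a$ outside degree one is $O(\sqrt\varepsilon)$.

The theorem of Friedgut, Kalai & Naor (2002) says that a $\pm1$-valued function with weight $\omega$ outside degree one is within squared $L_2$ distance $C\omega$ of some $\pm\xi_b$. Applied to $\operatorname{sign}v_a$, it gives indices $b(a)$ and signs with
$$\sum_a\|v_a\mp D_a\xi_{b(a)}\|_2^2\le C\sqrt\varepsilon.$$
Let $t_a=d_a(\xi,\xi^{b(a)})$, so that $\mathbb Et_a\ge|\widehat v_a(\{b(a)\})|$. Since $t^2\mathbf 1\{t\ge D/2\}\ge2Dt-D^2$,
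$$\mathbb E\,t_a^2\mathbf 1\{t_a\ge D_a/2\}\ge\|v_a\|_2^2-\|v_a\mp D_a\xi_{b(a)}\|_2^2\ge D_a^2-\zeta_a, \tag{12}$$
where $\zeta_a\ge0$ and $\sum_a\zeta_a\le C_2\sqrt\varepsilon$.

**Iteration.** For any edge $e$, define
$$\Theta_e(h)=d(e)^{-2}\sum_ad_a(e)^2\,\mathbf 1\{d_a(e)\ge h\}.$$
By (12), the average of $\Theta_{e'}(h/2)$ over the children $e'$ of $e$ is at least $\Theta_e(h)-C_2\sqrt\varepsilon$.

Normalize the root edge to length one, so it has $\Theta((2k)^{-1/2})\ge1/2$. Take $\ell=\lfloor1/(4C_2\sqrt\varepsilon)\rfloor$. Some edge of generation $\ell$ then has $d_a(e)\ge2^{-\ell}(2k)^{-1/2}$ in some factor. But $d_a(e)\le2r^{-\ell/2}$. Therefore
$$k\ge(r/4)^\ell/8.$$
Taking $r=\lfloor\log_2n/(3\ell)\rfloor$ proves Part 1 for sets in products of trees.

Only seven points of $T$ occur as coordinates. They embed with distortion $1+\varepsilon$ along three rays in a sufficiently curved hyperbolic plane. Adjusting $c$ gives the hyperbolic statement.

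### G.3 The Aspect Ratio Must Appear

For $1\le j\le N$, take four equally spaced points on a circle of circumference $4\cdot2^j$. Place them on the $j$th coordinate axis of the product of these circles. The union has at most $4N$ points and aspect ratio at most $2^{N+2}$.

Consider a noncontracting embedding of distortion $D$. Let $E_{aj}$ be the sum of the squared diagonals minus the sum of the squared sides of quadrilateral $j$ in target factor $a$. Then
$$\sum_aE_{aj}\ge(8-4D^2)4^j.$$
In a nonpositively curved factor, the quadrilateral inequality gives $E_{aj}\le0$. In a sphere of radius $\rho$, we have $E_{aj}\le2\pi^2\rho^2$. An arc of length $t$ has squared chord length at least $t^2-t^4/(12\rho^2)$, so the Euclidean quadrilateral inequality also gives $E_{aj}\le C16^j/\rho^2$. Hence each spherical factor satisfies
$$\sum_j4^{-j}E_{aj}\le C\sum_j\min(\rho^24^{-j},\,4^j\rho^{-2})\le C.$$
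Summing over the factors gives $k\ge c(2-D^2)N$. ∎
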